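# Smooth taut strings and nested intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

For observations $y_1,\dots,y_n$, Kovac's smooth taut string method uses simultaneous nested intervals to minimise

$$T(f)=\sum_{i=1}^n (y_i-f_i)^2+\sum_{j=1}^{n-1}\lambda_j\,g_j(f_{j+1}-f_j),\tag{1}$$

where the penalties $g_j$ are convex. Kovac's main result bounds the running time by $O(n/\log(1+\mu_n))$ when the $g_j'$ are bounded and their inverses have derivative at least $\mu_n>0$. We give a short proof which

- compares trial solutions with one another rather than with the minimiser,
- does not need the coordinates already computed to be exact,
- yields the sharper bound $O(n+n/\sqrt{\mu_n})$.

As in the original, we count operations on real numbers. The tolerance and the bounds on the weights, derivatives and initial widths are treated as constants. An interval is bisected only while it is longer than the tolerance. If it would become empty it is collapsed to a point, which never happens in the setting of the original proof.

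*Key words:* Nonparametric regression, taut string, bisection, computational complexity.

## 1 Nested intervals and their cost

### 1.1 Introduction

The minimiser $\tilde f$ of (1) obeys a recursion that determines it from its first coordinate. This recursion is very unstable, so Kovac (2006) keeps an interval for every coordinate and works from left to right. A *trial* starts at the midpoint of the current interval and follows the recursion until it breaks down or reaches the end. It is then used to shorten all the intervals that it has visited.

Each coordinate needs only a bounded number of trials, but one trial may take nearly $n$ steps. The obvious bound on the running time is therefore quadratic. The main theoretical result of Kovac (2006), Lemma 2 of that paper, replaces it by $O(n/\log(1+\mu_n))$.

Our proof rests on one observation. After a trial has been made, all the intervals lie on one side of it. Every later trial starts at the midpoint of an interval longer than the tolerance $\varepsilon$, and so starts more than $\varepsilon/2$ away on that side. Hence *any two* trials move apart exponentially, and they cannot both survive for long. At each position, every trial that gets through, except the first, must have started nearby.

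### 1.2 Previous work

For the total variation penalty, minimisers were described by partial sums of residuals by Mammen and van de Geer (1997), and Davies and Kovac (2001) gave a linear time algorithm. Dümbgen and Kovac (2009) treat other loss functions. Different algorithms for general convex penalties are due to Lu and Hochbaum (2022) and Mo, Shalev-Shwartz and Shártov (2024).

The only earlier proof of the complexity bound that we know is Kovac's. It takes the earlier coordinates to be exact and measures each trial against $\tilde f$. Trials that start far from $\tilde f$ are short, by exponential divergence. Trials that start close to $\tilde f$ need a second, amortised argument, which follows their effect on the bounds and on later starting values. Comparing trials with each other removes the division into two classes, the second argument and the exactness assumption.

The algorithm, the monotonicity of the recursion, the count of bisections and the use of exponential divergence are all Kovac's. The square root in our estimate is the standard growth rate of a second order difference inequality. It is familiar from the decay of inverses of band matrices (Demko, Moss and Smith, 1984). No result from these papers is assumed below.

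Section 2 states the results and Section 3 applies them to the arc length penalty. The proofs are in Section 4, where Sections 4.1 and 4.2 contain the whole proof of the complexity bound.

## 2 The method and its running time

### 2.1 The recursion

Let $\lambda_j>0$, and let each $g_j:\mathbb R\to\mathbb R$ be convex and continuously differentiable with a minimum at $0$. Since the method uses $(g_j')^{-1}$, we take $g_j'$ to be strictly increasing. Write

$$S_j(f)=\sum_{i\le j}(f_i-y_i),\qquad h_j(s)=(g_j')^{-1}(2s/\lambda_j).$$

We put $h_j(s)=+\infty$ or $-\infty$ when $2s/\lambda_j$ lies above or below the range of $g_j'$. Thus $h_j$ is non-decreasing and $h_j(0)=0$.

A *path from $k$* is a vector $f$ with $f_1,\dots,f_k$ finite and

$$f_{j+1}=f_j+h_j(S_j(f)),\qquad k\le j<n.\tag{2}$$

Once a coordinate is infinite, all coordinates and partial sums from there on take the same infinite value.

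Let $r\ge0$ be such that, for all $j$,

$$h_j(s)-h_j(t)\ge r^2(s-t)\quad\text{whenever } s\ge t \text{ and both values are finite.}\tag{3}$$

The choice $r=0$ is always possible.

**Lemma 1** *Let $a$ and $b$ be paths from $k$, and let $\delta\ge0$. If $a_k-b_k\ge\delta$ and $S_k(a)-S_k(b)\ge\delta$, then for all $j\ge k$*

$$a_j\ge b_j+\delta\qquad\text{and}\qquad S_j(a)\ge S_j(b)+(1+r)^{j-k}\delta .$$

### 2.2 The algorithm

Inequalities, minima and maxima of vectors are taken coordinatewise.

- **(I)** Choose $\varepsilon>0$ and finite vectors $l\le u$. Set $k:=1$.
- **(II)** While $k\le n$ and $u_k-l_k\le\varepsilon$, fix a value $x_k\in[l_k,u_k]$, set $l_k:=u_k:=x_k$ and increase $k$ by one. If $k>n$, stop and return $x$.
- **(III)** Compute the path $f$ from $k$ with $f_i=(l_i+u_i)/2$ for $i\le k$. This is a *trial from $k$*. It is *high* if $S_n(f)>0$ and *low* otherwise.
- **(IV)** If $f$ is high, set $u:=\min(u,f)$ and $l:=\min(l,f)$. If it is low, set $l:=\max(l,f)$ and $u:=\max(u,f)$. Return to (II).

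Kovac's procedure takes $x_k$ to be the midpoint, whereas Kovac's proof takes $x_k=\tilde f_k$. We allow any choice. Three further points relate this description to the printed one.

First, the width is tested before a trial is made, although the printed loop tests it afterwards. The original proof also needs $u_k-l_k>\varepsilon$ at each trial, and the result fails without this. Indeed, if $l=u=\tilde f$, a compulsory trial from every $k$ would cost $n(n-1)/2$ steps in all.

Second, a trial that breaks down keeps the finite values it has computed. The original proof uses these values too.

Third, Kovac makes only the first assignment in each case of (IV). We call the second one the *guard*. It changes something only if the first assignment would leave $l_i>u_i$. Every run of the unguarded algorithm in which the intervals stay non-empty is therefore a run of (I)–(IV). Lemma 4 shows that this includes all the runs considered in the original proof.

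We store $S_{k-1}(x)$ and stop each trial at its first infinite value, since infinite values do not alter the bounds. Arithmetic operations and evaluations of $h_j$ have unit cost. Apart from $O(n)$, the running time is then proportional to the number of trials plus the number of evaluations of (2).

**Theorem 2** *Suppose that $\lambda_j\le\Lambda$ and $|g_j'|\le G$ for all $j$, and that each $(g_j')^{-1}$ is differentiable, with*

$$\mu_n=\inf_{j,s}\,\big((g_j')^{-1}\big)'(s)>0 .$$

*Let the initial widths $u_i-l_i$ be at most $R$. Put $r=\sqrt{2\mu_n/\Lambda}$, and let $M$ and $L$ be the least positive integers with*

$$2^M\varepsilon\ge R,\qquad (1+r)^L\varepsilon\ge 2\Lambda G .$$

*Then for all data and all choices in step* (II)*, the algorithm stops after at most $nM$ trials and $n(1+M+ML)$ evaluations of* (2)*. For fixed $\Lambda,G,R,\varepsilon$ its running time is*

$$O\Big(n+\frac n{\sqrt{\mu_n}}\Big),\qquad\text{and in particular}\qquad O\Big(n+\frac{n}{\log(1+\mu_n)}\Big).$$

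The last bound is Kovac's Lemma 2, where the same constants are suppressed. The term $n$ is needed to read the data, and is absorbed when $\mu_n$ is bounded. Kovac's boundedness hypothesis is printed for $g_j$ but must refer to $g_j'$, since a bounded convex function on $\mathbb R$ is constant.

### 2.3 The output

The next two lemmas are not used in the proof of Theorem 2. They identify what is computed and show when the guard can be omitted.

**Lemma 3** *The functional* (1) *has a unique minimiser $\tilde f$. It is a path from $1$ with $S_n(\tilde f)=0$.*

Equivalently, $2S_j(\tilde f)=\lambda_jg_j'(\tilde f_{j+1}-\tilde f_j)$ for $j<n$ and $S_n(\tilde f)=0$. These identities and their differences, together with Lemma 1, give Kovac's Lemma 1.

**Lemma 4** *Suppose that initially $l\le\tilde f\le u$.*

*(i) The choice $x_k=\tilde f_k$ can be made for every $k$. With this choice $l\le\tilde f\le u$ holds throughout, and the guard never acts.*

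*(ii) If midpoints are chosen, then $|x_k-\tilde f_k|\le k\varepsilon/2$ for all $k$.*

*(iii) If midpoints are chosen, the guard never acts provided that the initial bounds either are constant vectors enclosing all the data, or satisfy $l_i+n\varepsilon/2\le\tilde f_i\le u_i-n\varepsilon/2$ for all $i$.*

The first case of (iii) includes the bounds $\min_i y_i-5\sigma$ and $\max_i y_i+5\sigma$ suggested by Kovac, where $\sigma$ is the noise level.

### 2.4 Monotonicity constraints

For completeness we also recover Kovac's Lemma 3. Given $\tau_1,\dots,\tau_{n-1}\in\{-1,1\}$, put $h_j^\tau(s)=h_j(s)$ if $\tau_js>0$, and $h_j^\tau(s)=0$ otherwise.

**Lemma 5** *Under the constraints $\tau_j(f_{j+1}-f_j)\ge0$, Lemma 3 holds with $h_j^\tau$ in place of $h_j$. So does Lemma 1 with $r=0$.*

Like the original complexity bound, Theorem 2 concerns the unconstrained problem.

## 3 An example

For time points $t_1<\dots<t_n$ the smooth taut string uses $g_j(z)=\sqrt{\Delta_j^2+z^2}$, where $\Delta_j=t_{j+1}-t_j$. Here $G=1$ and

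$$(g_j')^{-1}(s)=\frac{\Delta_j s}{\sqrt{1-s^2}},\qquad \big((g_j')^{-1}\big)'(s)=\frac{\Delta_j}{(1-s^2)^{3/2}},$$

so $\mu_n=\min_j\Delta_j$.

Take $t_j=j/n$ and keep $\Lambda$, $R$ and $\varepsilon$ fixed. The original bound is then $O(n^2)$, while Theorem 2 gives $O(n^{3/2})$. If the initial bounds enclose $\tilde f$ and a fixed error $\eta$ is to be guaranteed in every coordinate, we may use midpoints and $\varepsilon=2\eta/n$. The running time is then $O(n^{3/2}\log^2n)$.

## 4 Proofs

### 4.1 Proof of Lemma 1

Put $d_j=a_j-b_j$ and $D_j=S_j(a)-S_j(b)$. As long as both paths are finite, induction from $j=k$ using (2) and (3) gives $d_j,D_j\ge\delta$ and

$$d_{j+1}\ge d_j+r^2D_j,\qquad D_{j+1}=D_j+d_{j+1}\ge D_j+d_j .$$

Adding $r$ times the second inequality to the first gives

$$d_{j+1}+rD_{j+1}\ge(1+r)(d_j+rD_j).$$

For $j>k$ we have $D_j\ge d_j$, and therefore

$$(1+r)D_j\ge d_j+rD_j\ge(1+r)^{j-k+1}\delta .$$

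At the first index where either path is infinite, monotonicity of the $h_j$ shows that $a$ equals $+\infty$ or $b$ equals $-\infty$. From there on both claims are trivial. ∎

### 4.2 Proof of Theorem 2

Condition (3) holds by the mean value theorem. Each step keeps $l\le u$ and increases no width, and a trial from $k$ halves $u_k-l_k$. So there are at most $M$ trials from each $k$.

We first note that

$$\text{after a high trial } a,\text{ all later vectors } u \text{ and all later trials are } \le a.\tag{4}$$

Indeed, step (IV) makes $u\le a$, and step (II) does not increase $u$. Suppose that $u\le a$ when a trial $b$ from $k$ begins. Then $b_i\le a_i$ for $i\le k$. Hence $b\le a$, by Lemma 1 with $\delta=0$, or trivially if $a_k=+\infty$. The new $u$ is at most $\max(u,b)\le a$, which proves (4). The mirror statement holds for low trials and $l$.

Say that a trial from $k$ *passes* $j$ if $k\le j<n$ and its coordinate $j+1$ is finite. This forces $|S_j|\le\Lambda G/2$.

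Fix $j$, and let $a$ be the first trial, if any, that passes $j$. By symmetry we may suppose that it is high. Let $b$ be any later trial that passes $j$, say from $k$. Then $a$ is also a path from $k$. When $b$ begins we have $u\le a$ and $u_k-l_k>\varepsilon$, so

$$b_i\le a_i\quad(i<k),\qquad b_k<a_k-\varepsilon/2 .$$

Lemma 1 with $\delta=a_k-b_k$ gives

$$(1+r)^{j-k}\,\frac\varepsilon2<S_j(a)-S_j(b)\le\Lambda G .$$

Thus $j-L<k\le j$, and at most $1+ML$ trials pass $j$.

Every evaluation of (2) either takes a trial past some $j$ or ends that trial with an infinite value. Hence there are at most $n(1+ML)+nM$ evaluations.

For fixed $\Lambda,G,R,\varepsilon$ the number $M$ is constant, and $L=O(1+1/r)$ because $\log(1+r)\ge r/(1+r)$. This gives the first bound on the running time. The second follows from $\log(1+\mu_n)\le2\log(1+\sqrt{\mu_n})\le2\sqrt{\mu_n}$. ∎

### 4.3 Proofs of Lemmas 3 and 5

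The functional $T$ is continuous, strictly convex and coercive. It therefore has a unique minimiser, with or without the constraints. In the coordinates $f_n$ and $z_j=f_{j+1}-f_j$ we have

$$\frac{\partial T}{\partial f_n}=2S_n,\qquad\frac{\partial T}{\partial z_j}=\lambda_jg_j'(z_j)-2S_j .$$

Setting these to zero proves Lemma 3.

Under the constraints $\tau_jz_j\ge0$ the minimiser still has $S_n=0$. It also has $\tau_j\,\partial T/\partial z_j\ge0$, with equality unless $z_j=0$. If $z_j=0$, this says that $\tau_jS_j\le0$. If $z_j\ne0$, it says that $z_j=h_j(S_j)$, and then $\tau_jS_j>0$. In both cases $z_j=h_j^\tau(S_j)$. Finally, $h_j^\tau$ is non-decreasing, which is all that Section 4.1 uses when $r=0$. ∎

### 4.4 Proof of Lemma 4

(i) Suppose that $l\le\tilde f\le u$ and $x_i=\tilde f_i$ for $i<k$, and let $f$ be a trial from $k$. By Lemmas 1 and 3, if $f_k>\tilde f_k$ then $f$ is high and $f\ge\tilde f\ge l$. Otherwise $f$ is low and $f\le\tilde f\le u$. In both cases the guard does nothing and the bounds still enclose $\tilde f$. The claim follows by induction.

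(ii) Put $e_k=S_k(x)-S_k(\tilde f)$ and $e_0=0$, and write $t^+=\max(t,0)$. We claim that every high trial $a$ from $p$ satisfies

$$\sum_{i\ge p}(\tilde f_i-a_i)^+\le e_{p-1}^+ .\tag{5}$$

Let $d=a-\tilde f$, with partial sums $D_i$. Let $q\ge p$ be the last index with $d_q<0$; if there is none, (5) is trivial. We have $D_q\ge0$, for otherwise Lemma 1 would give $S_n(a)<0$. Whenever $i>p$ and $d_i<0\le D_i$, we get $D_{i-1}=D_i-d_i>0$, and then $d_{i-1}\le d_i<0$ by (2). So $d_p,\dots,d_q$ are all negative. The sum in (5) therefore equals $D_{p-1}-D_q\le e_{p-1}$.

We now prove by induction on $k$ that both $|e_k|$ and $|x_k-\tilde f_k|$ are at most $k\varepsilon/2$. If no high trial precedes the fixing of $x_k$, then $x_i\ge\tilde f_i-\varepsilon/2$ for all $i\le k$, which gives both lower bounds.

Otherwise let $a$ be the last such trial, say from $p\le k$. Earlier high trials are $\ge a$ by (4), and low trials do not decrease $u$. So for $p\le i\le k$ we have $u_i\ge\min(\tilde f_i,a_i)$ just before $x_i$ is fixed, and hence

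$$x_i-\tilde f_i\ge-(\tilde f_i-a_i)^+-\varepsilon/2 .$$

By (5) and the induction hypothesis,

$$e_k\ge e_{p-1}-e_{p-1}^+-(k-p+1)\frac\varepsilon2\ge-\frac{k\varepsilon}2,\qquad x_k-\tilde f_k\ge-e_{p-1}^+-\frac\varepsilon2\ge-\frac{k\varepsilon}2 .$$

The upper bounds follow in the same way from the low trials.

(iii) Suppose that the guard has not yet acted, and let $a$ be a high trial from $p$. We must show that $a\ge l$. For $i<p$ we have $a_i=l_i$. For $i\ge p$, the bound $l_i$ is either its initial value or a coordinate of an earlier low trial, and such trials are $\le a$ by the mirror form of (4). It remains to compare $a_i$ with the initial lower bound.

In the second case of (iii), (5) and the bound on $e_{p-1}$ give $a_i\ge\tilde f_i-n\varepsilon/2$, as required.

In the first case the initial lower bound is a constant $\alpha\le\min_iy_i$, and $a_p\ge\alpha$. Suppose that $i>p$ is the first index with $a_i<\alpha$. Then $a_i<a_{i-1}$, so $S_{i-1}(a)<0$. By (2) and induction, $a_j<\alpha$ and $S_j(a)<0$ for all $j\ge i$. This contradicts $S_n(a)>0$.

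Low trials are handled symmetrically. ∎

## 5 Conclusions

Under the hypotheses of Theorem 2, the running time of simultaneous nested intervals follows from the fact that any two trials are ordered and move apart exponentially. The count makes no reference to the minimiser, so it is unaffected by the errors made when coordinates are fixed. It recovers Kovac's bound and replaces $\log(1+\mu_n)$ by $\sqrt{\mu_n}$. Floating point errors within the recursion are not analysed, either here or in the original proof.
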